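# On the Efficiency of Gibbs Sampling for Estimable Functions in Multilevel Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multilevel models are usually overparametrized, and enlarging their variance components can make a Gibbs sampler arbitrarily slow. We give conditions under which estimable functions are protected from this slowness. We allow any design, Gaussian effects with one variance component per level, and a class of log-concave first stages that includes normal, Poisson and binary responses. We assume that the maximum likelihood estimate of the linear predictor exists. At stationarity, every square integrable function of the linear predictor then has effective sample size at least a fixed fraction of the run length, *whatever the variance components*. If each updated block is identified given the rest, the burn-in of the linear predictor from a bounded random start is also uniformly bounded, flat priors included. Under gamma priors on the precisions, with fixed shapes and rates bounded away from zero, the effective sample size bound is uniform in the rates provided an inequality between shapes and ranks holds. It holds for every design when the shapes exceed 1/2. For single-site samplers, and levels having at least two effects, it is also necessary. Our constants depend on the design, the prior correlation structure and the data.

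**Key words:** Burn-in; effective sample size; estimable function; identifiability; variance components.

## 1 Introduction

The Gibbs sampler is a standard way of fitting multilevel models, in part because it can be applied to the model as written, with an intercept and a full set of effects at each level. Written in this way, the model has more parameters than the likelihood identifies. When the priors are vague, the chain wanders slowly along the unidentified directions. Interest, however, usually centers on estimable functions, and the practical question is whether the output for these can be trusted.

Gelfand and Sahu (1999) showed that estimable functions can have a proper embedded posterior even when the full posterior is improper. Gelfand, Carlin and Trevisani (2000), henceforth GCT, studied normal models with known variance components in which the design of one level spans all the others. They showed that, as the variances tend to infinity, estimable functions lose their lag-one autocorrelation and, under an algebraic condition, are sampled exactly. Their simulations suggested similar behavior for Poisson and binary responses and for unknown variances. Such limits do not control the effective sample size, which involves all lags. Nor do they cover variances of moderate or widely differing sizes.

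Later work has mostly concerned the whole chain. Zanella and Roberts (2021) and Papaspiliopoulos, Roberts and Zanella (2020) separate it into fast and slow parts for Gaussian models with balanced designs. Ascolani and Zanella (2024) treat two-level models as the number of groups grows. Ascolani, Lavenant and Zanella (2024) and Power (2026) give rates for strongly log-concave targets, and Goyal, Deligiannidis and Kantas (2025) do so under a Poincaré inequality. These general rates must degenerate as unidentified directions become flat, since the whole chain does. With unknown variances, Román and Hobert (2012) prove geometric ergodicity for normal data when all effects are drawn jointly. Rabinovich et al. (2020) develop function-specific mixing times for reversible chains. We know of no earlier bound for estimable functions that covers general designs and is uniform in the variance components.

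We obtain such bounds for three issues. Throughout, the effects are Gaussian with one variance component per level, and the first stage satisfies the convexity, growth and integrability conditions (A1) and (A2) below.

The first issue is effective sample size with known variance components. Theorem 1 bounds the integrated autocorrelation time of every square integrable function of the linear predictor, uniformly in these components. It holds for any design, any blocking, and either deterministic or random scan. For homoscedastic normal data and random scan over levels, it identifies the worst-case constant to within an additive term.

The second issue is burn-in. Suppose that each block is identified given the others and that the chain starts from a bounded density with bounded support. Theorem 2 shows that the linear predictor approaches its posterior, and that averages of bounded functions of it concentrate, at rates free of the variance components. This remains true when the full posterior is improper.

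The third issue is unknown variance components, for which the posterior is no longer log-concave. Give the precision at level $i$ a gamma prior with fixed shape $a_i$, and let $d_i$ be the least positive amount by which that level can raise the rank of a set of levels. Theorem 3 shows that autocorrelation times are bounded, over all rates bounded away from zero, if $2a_i+d_i>2$ at each such level. The condition is necessary when each block is identified given the others and each such level has at least two effects.

Two borrowed ideas drive the proofs. One is the boundedness of weighted least squares solutions over all diagonal weights (Dikin, 1974; Stewart, 1989; Todd, 1990). The other is the use of Bochner's identity and duality to obtain variance inequalities, as in Klartag (2009) and Barthe and Cordero-Erausquin (2013).

Section 2 shows the mechanism in a small example. Section 3 contains the three theorems. Sections 4, 5 and 6 apply them to normal, Poisson and binary responses.

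## 2 An Elementary Example

As in GCT, let $Y\sim N(\theta+\phi,1)$, with independent centered normal priors of variances $\sigma_\theta^2$ and $\sigma_\phi^2$. Put $\eta=\theta+\phi$ and $w=\sigma_\theta^2/(\sigma_\theta^2+\sigma_\phi^2)$. Then
$$\theta=w\eta+\xi,\qquad \phi=(1-w)\eta-\xi,$$
where $\xi$ is independent of $\eta$ under both prior and posterior. When both variances are large, $\xi$ is diffuse and is explored slowly. But $\eta$ can be refreshed with $\xi$ held fixed. Since $0\le w\le1$, this requires only moves of the size that the sampler makes anyway.

The bound on $w$ is essential. Let $Y$, $\theta$ and $\phi$ be bivariate, with prior covariance matrices
$$\Sigma_\theta=\sigma^2\begin{pmatrix}1&0\\0&\epsilon^2\end{pmatrix},\qquad \Sigma_\phi=\sigma^2\begin{pmatrix}1&\epsilon\\ \epsilon&2\epsilon^2\end{pmatrix}.$$
The analogue of $w$ is $\Sigma_\theta(\Sigma_\theta+\Sigma_\phi)^{-1}$, which has an entry $-1/(5\epsilon)$. Letting $\sigma\to\infty$ places us in the limit studied by GCT. Yet, by (11) and Lemma 1 below, a random scan over $\theta$ and $\phi$ gives some linear function of $\eta$ an autocorrelation time of order at least $\epsilon^{-2}$. So no bound is uniform over all prior covariance matrices, and the variance component structure has to be used.

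## 3 Technical Results

Write the linear predictor as
$$\eta=X\beta=X_1\beta_1+\cdots+X_k\beta_k,\qquad \beta_i\in\mathbb R^{p_i},$$
where $X$ is $n\times p$ of rank $r$ and has no zero column. Let $\mathcal V_i$ and $\mathcal V$ be the column spaces of $X_i$ and $X$, and let $\mathcal V_H=\sum_{i\in H}\mathcal V_i$. The estimable functions are the linear functions of $\eta$. The likelihood is $e^{-F(\eta)}$ with $F(\eta)=\sum_{l=1}^nF_l(\eta_l)$, and we always assume the following.

**(A1)** Each $F_l$ is infinitely differentiable and convex on $\mathbb R$, and $F_l''/(1+|F_l'|)$ is bounded.

**(A2)** $\int_{\mathcal V}e^{-F(\eta)}d\eta<\infty$.

By convexity, (A2) holds exactly when the maximum likelihood estimates of $\eta$ form a nonempty bounded set, and it gives $F(\eta)\ge c|\eta|-C$ on $\mathcal V$. Adding a constant, we take $F\ge0$ there.

The priors are independent, $\beta_i\sim N(0,\sigma_i^2V_i^{-1})$, with fixed positive definite $V_i$. Put $\tau_i=\sigma_i^{-2}$. Let $\Sigma$ be the prior covariance matrix of $\beta$, and let $V$ be block diagonal with blocks $V_i$. **The letters $c$ and $C$ denote positive constants that may depend on $X$, $V$ and $F$, but never on the variance components.**

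The sampler divides the coordinates into $m$ blocks, which need not be the levels. Where stated, we also assume the following, which always holds for single-site updating.

**(A3)** Within each block, the columns of $X$ are linearly independent.

Let $\pi$ be the posterior, with expectation $E$ and $L^2$ norm $\|\cdot\|$. Let $P_j$ be conditional expectation given everything outside block $j$. One iteration has operator $P$, equal either to the product of the $P_j$ in some order (deterministic scan) or to their average (random scan). Define
$$\mathcal E(g)=\sum_{j=1}^m\|g-P_jg\|^2,$$
and let $\mathcal T\le\infty$ be the least constant such that
$$\operatorname{cov}\{f(\eta),g\}^2\le \mathcal T\operatorname{var}\{f(\eta)\}\,\mathcal E(g)\tag{1}$$
for all $f(\eta),g\in L^2(\pi)$. The next lemma, a standard type of Hilbert space estimate valid for any target, explains the role of $\mathcal T$.

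**Lemma 1.** *For either scan,*
$$\max\{\mathcal E(g),\mathcal E(Pg)\}\le m^2(\|g\|^2-\|Pg\|^2).\tag{2}$$
*At stationarity, for every $t\ge 1$,*
$$\operatorname{var}\Big\{\frac1t\sum_{s=1}^tf(\eta^{(s)})\Big\}\le\frac{4m^2\mathcal T}{t}\operatorname{var}\{f(\eta)\}.\tag{3}$$
*For random scan, the supremum of the integrated autocorrelation times of functions of $\eta$ is $2m\mathcal T-1$.*

*Proof.* For random scan, $0\le P\le I$ and $\mathcal E(g)=m\langle g,(I-P)g\rangle$, so (2) follows from the spectral theorem. For deterministic scan, label the blocks so that $g_0=g$, $g_j=P_jg_{j-1}$ and $g_m=Pg$. Then $\delta=\|g\|^2-\|Pg\|^2=\sum_j\|g_j-g_{j-1}\|^2$. For $h=g_0$ or $g_m$ we have $\|h-P_jh\|^2\le\|h-g_j\|^2\le m\delta$, which gives (2).

Next center $f$, and put $h_0=0$ and $h_s=f+Ph_{s-1}$. The variance of the sum in (3) is
$$v=\sum_{s=1}^t(2\langle f,h_s\rangle-\|f\|^2)=\sum_{s=1}^t(\|h_s\|^2-\|Ph_{s-1}\|^2)\ge m^{-2}\sum_{s=1}^t\mathcal E(h_s).$$
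By (1), $v\le2\|f\|\sum_s\{\mathcal T\mathcal E(h_s)\}^{1/2}\le2m\|f\|(\mathcal Ttv)^{1/2}$, which is (3). The last claim follows from the formula $2\sup_g\langle f,g\rangle^2/\langle g,(I-P)g\rangle-\|f\|^2$ for the asymptotic variance of a reversible chain (Kipnis and Varadhan, 1986). ∎

We also use the following result of Dikin (1974), Stewart (1989) and Todd (1990).

**Lemma 2.** *Let $A$ have full row rank. Then $\Lambda A^\top(A\Lambda A^\top)^{-1}$ is bounded as $\Lambda$ ranges over the nonnegative diagonal matrices for which the inverse exists.*

### 3.1 An effective sample size result for estimable parameters

Put $K_i=X_iV_i^{-1}X_i^\top$ and $K=\sum_i\sigma_i^2K_i$, taking inverses and determinants on $\mathcal V$. Define
$$B=\Sigma X^\top K^{-1},\qquad\zeta=\beta-B\eta\in\ker X.$$
Then $B^\top\Sigma^{-1}B=K^{-1}$ and $\zeta^\top\Sigma^{-1}B=0$. The negative log posterior is therefore
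$$U=\Psi(\eta)+\tfrac12\zeta^\top\Sigma^{-1}\zeta,\qquad\Psi(\eta)=F(\eta)+\tfrac12\eta^\top K^{-1}\eta,$$
so $\eta$ and $\zeta$ are independent. Write $\Pi g=E(g\mid\zeta)$. Lemma 2, applied to $XV^{-1/2}$ as a map onto $\mathcal V$, gives
$$\|B\|\le C.\tag{4}$$

Let $D$ be diagonal with entries $1+\tau_i$ at level $i$, and let $M=(I+K^{-1})^{-1}$. We use the coordinates $x=D^{1/2}\beta$ and $z=M^{-1/2}\eta$. Unmarked gradients and Laplacians refer to $x$. Since $D\le C(I+\Sigma^{-1})$, (4) gives $B^\top DB\le CM^{-1}$. Thus
$$x=D^{1/2}\zeta+D^{1/2}BM^{1/2}z,\qquad\|D^{1/2}BM^{1/2}\|\le C.\tag{5}$$
Also, $|z|^2=|\eta|^2+\eta^\top K^{-1}\eta$, so
$$\Psi\ge c|z|-C\ \text{ everywhere},\qquad\Psi\le C\ \text{ when }|z|\le1.\tag{6}$$
Hence $E|z|^4\le C$. Every log-concave vector satisfies $\operatorname{var}h(z)\le C_0E|z|^2\,E|\nabla_zh|^2$ with $C_0$ universal (Kannan, Lovász and Simonovits, 1995; Bobkov, 1999). Applying this with $\zeta$ fixed and using (5),
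$$\|h-\Pi h\|^2\le C\,E|\nabla h|^2,\qquad h\in C_c^\infty(\mathbb R^p).\tag{7}$$
We next pass from gradients to Gibbs updates. Some care is needed because, for Poisson data, $U$ has unbounded curvature.

**Lemma 3.** *Suppose that $f\in L^2(\pi)$ has mean zero and that $\langle f,h\rangle^2\le S\,E|\nabla h|^2$ for all $h\in C_c^\infty$. Then $\langle f,g\rangle^2\le(3\|f\|^2+CS)\,\mathcal E(g)$ for all $g\in L^2(\pi)$.*

*Proof.* We first show that
$$\Delta U\le\tfrac14|\nabla U|^2+C.\tag{8}$$
Fix $\beta$ and put $R=1+|\nabla U|$. By convexity, $F_l'(\eta_l)-F_l'(0)=w_l\eta_l$ for some $w_l\ge0$. With $W=\operatorname{diag}(w_l)$ and $Q=X^\top WX+\Sigma^{-1}$,
$$Q\beta=y:=\nabla_\beta U-X^\top\nabla_\eta F(0).$$
Write $y=y'+y''$, where $y'$ is supported on the levels with $\tau_i\le1$ and $y''$ on the rest. Then $|y'|\le CR$ and $y''^\top\Sigma y''\le CR^2$.

Lemma 2 with $A=(X^\top\ \ V^{1/2})$ gives $\|WXQ^{-1}\|\le C$. Moreover,
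$$|W^{1/2}XQ^{-1}y''|^2\le y''^\top Q^{-1}y''\le y''^\top\Sigma y''.$$
Hence $w_l|\eta_l|\le CR(1+w_l^{1/2})$, and so $w_l|\eta_l|\le C(R+R^2/|\eta_l|)$. On any bounded interval $F_l'$ is bounded. It follows that, for each $\epsilon>0$, $|F_l'(\eta_l)|\le\epsilon R^2+C_\epsilon$. By (A1), $\Delta U\le C(1+\sum_l|F_l'(\eta_l)|)$, and (8) follows.

For $h\in C_c^\infty$, integration by parts gives
$$E(h^2|\nabla U|^2)=E(h^2\Delta U)+2E(h\nabla h\cdot\nabla U),$$
so $E(h^2|\nabla U|^2)\le2E(h^2\Delta U)+4E|\nabla h|^2$. Together with (8), this yields
$$E(h^2\Delta U)\le2E|\nabla h|^2+C\|h\|^2.\tag{9}$$

Now let $\mathcal L=-\Delta+\nabla U\cdot\nabla=\sum_j\mathcal L_j$, where $\mathcal L_j$ involves only derivatives in block $j$. For $h\in C_c^\infty$ we have $P_j\mathcal L_jh=0$, so
$$\langle g,\mathcal Lh\rangle^2=\Big(\sum_j\langle g-P_jg,\mathcal L_jh\rangle\Big)^2\le\mathcal E(g)\sum_j\|\mathcal L_jh\|^2.$$
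Bochner's identity, obtained by integrating by parts twice, reads
$$\|\mathcal L_jh\|^2=E|\nabla^2_{jj}h|^2+E(\nabla_jh^\top\,\nabla^2_{jj}U\,\nabla_jh),\tag{10}$$
with the Frobenius norm. The same identity for $\mathcal L$, and convexity, give $E|\nabla^2h|^2\le\|\mathcal Lh\|^2$. Since $\nabla_{jj}^2U\le(\Delta U)I$, applying (9) to each component of $\nabla h$ gives
$$\langle g,\mathcal Lh\rangle^2\le\mathcal E(g)\,(3\|\mathcal Lh\|^2+C\langle h,\mathcal Lh\rangle).$$

The operator $\mathcal L$ is essentially self-adjoint on $C_c^\infty$, and the kernel of its closure consists of the constants (Bakry, Gentil and Ledoux, 2014, Section 3.2). So the last display and the hypothesis $\langle f,h\rangle^2\le S\langle h,\mathcal Lh\rangle$ both extend to $h=(\mathcal L+\epsilon)^{-1}f$. For this $h$ we have $\langle h,\mathcal Lh\rangle\le\langle h,f\rangle$, whence $\langle h,\mathcal Lh\rangle\le S$. Finally, $\mathcal Lh\to f$ in $L^2$ as $\epsilon\downarrow0$. ∎

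Given $g$, take $f=g-\Pi g$. Then $\langle f,h\rangle=\langle f,h-\Pi h\rangle$, so (7) permits $S=C\|f\|^2$. Since $\langle f,g\rangle=\|f\|^2$, Lemma 3 yields $\|g-\Pi g\|^2\le C\mathcal E(g)$. Functions of $\eta$ are uncorrelated with $\Pi g$, so $\mathcal T\le C$.

The constant can be made explicit. Suppose that the blocks are the levels and that $0<c_1\le F_l''\le\kappa c_1$ for all $l$. Define
$$\chi^2=\sup_{\sigma_1,\dots,\sigma_k>0}\ \sup_{0\ne v\in\mathcal V}\frac{\sum_i|\sigma_i^2K_iv|^2}{|\sum_i\sigma_i^2K_iv|^2}.$$
If $B_i$ denotes the rows of $B$ at level $i$, then $\sigma_i^2K_iv=X_iB_iKv$, so $\chi<\infty$ by (4). Letting one variance dominate shows that $\chi\ge1$.

For this calculation only, take $D$ block diagonal with blocks $\kappa c_1X_i^\top X_i+\tau_iV_i$, and take $M=(c_1I+K^{-1})^{-1}$. Then $B^\top DB\le\kappa\chi^2M^{-1}$. Since $\nabla_z^2\Psi\ge I$, we have $\operatorname{var}h(z)\le E|\nabla_zh|^2$ (Brascamp and Lieb, 1976), so (7) holds with constant $\kappa\chi^2$. Also $\nabla_{jj}^2U\le I$ in (10), so the factor in Lemma 3 improves to $\|f\|^2+S$. Hence $\mathcal T\le1+\kappa\chi^2$.

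If $\kappa=1$, the posterior is normal, with $\operatorname{var}\eta=M$, $\operatorname{cov}(\beta,\eta)=BM$ and $\mathcal E(v^\top\beta)=v^\top D^{-1}v$. Taking $f$ and $g$ linear in (1) gives
$$\mathcal T\ge\|D^{1/2}BM^{1/2}\|^2.\tag{11}$$
Multiplying all variances by a common factor leaves $B$ unchanged. As that factor grows, the right side of (11) tends to $\sup_{|\eta|=1}\sum_i|X_iB_i\eta|^2$. We have thus proved the following.

**Theorem 1.** *Assume (A1) and (A2).*

*(a) There is a constant $C$ such that, for every blocking and all $\sigma_1^2,\dots,\sigma_k^2\in(0,\infty)$,*
$$\|g-\Pi g\|^2\le C\,\mathcal E(g),\qquad g\in L^2(\pi).\tag{12}$$
*In particular, $\mathcal T\le C$.*

*(b) If the blocks are the levels and $0<c_1\le F_l''\le\kappa c_1$ for all $l$, then $\mathcal T\le1+\kappa\chi^2$. When $\kappa=1$,*
$$\chi^2\le\sup_{\sigma_1,\dots,\sigma_k}\mathcal T\le1+\chi^2.$$

So, by (3), $t$ stationary iterations are worth at least $t/(4m^2C)$ independent draws for every square integrable function of the estimable parameters, however slowly the full chain moves.

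**Remark 1.** Restricting the supremum in $\eta^\top K^{-1}\eta=\sup_v(2v^\top\eta-v^\top Kv)$ to $v\perp\mathcal V_H$ gives, for any proper subset $H$ of the levels,
$$\eta^\top K^{-1}\eta\ge c\,\operatorname{dist}(\eta,\mathcal V_H)^2\big/\max_{i\notin H}\sigma_i^2.\tag{13}$$
Suppose that (A2) fails, but that $F\ge0$ and $e^{-F}$ is integrable over $\mathcal V_H$. Then the convex function $F+c\operatorname{dist}(\cdot,\mathcal V_H)^2$ tends to infinity along every ray in $\mathcal V$, so it grows at least linearly. By (13), (6) continues to hold as long as the variances outside $H$ stay below a fixed bound. Theorem 1(a) and Theorem 2 use (A2) only through (6), so they too remain valid over this range.

### 3.2 A burn-in result for estimable parameters

We now allow $\tau_i=0$, which means a flat prior at level $i$. As precisions decrease to zero, $K^{-1}$ decreases to a limit. Using that limit where needed, let $\pi_\eta$ be the distribution on $\mathcal V$ with density proportional to $e^{-\Psi}$. When the full posterior is improper, $\pi_\eta$ is the embedded posterior of Gelfand and Sahu (1999).

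**Theorem 2.** *Assume (A1)–(A3). Let $x^{(0)}=D^{1/2}\beta^{(0)}$ have a fixed bounded density with bounded support, on which the constants may depend. Then, for either scan, all $\tau_1,\dots,\tau_k\in[0,\infty)$ and all $t\ge3$,*
$$\|\operatorname{law}(\eta^{(t)})-\pi_\eta\|_{TV}\le C(\log t)^{3/4}\,t^{-1/4}.\tag{14}$$
*Moreover, for all $|f|\le1$ and $\epsilon>0$,*
$$\Pr\Big\{\Big|\frac1t\sum_{s=1}^tf(\eta^{(s)})-\int f\,d\pi_\eta\Big|\ge\epsilon\Big\}\le Ct^pe^{-ct\epsilon^2}.\tag{15}$$

For instance, each initial effect at level $i$ may be drawn uniformly between $\pm(1+\tau_i)^{-1/2}$. Such a start can be arbitrarily far from the full posterior. The proof works because, in $t$ iterations, the chain reaches only a polynomial volume of the unidentified directions. We do not claim that the exponent in (14) is the best possible.

*Proof.* It suffices to treat positive precisions. Indeed, as precisions decrease to zero, the initial law, each full conditional and $\pi_\eta$ converge in total variation, the limiting conditionals being proper by (6) and (A3). Hence the law of any finite path converges too.

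Let $\lambda(dx)=e^{-U}dx$. By homogeneity, (2) and (12) hold with $\lambda$ in place of $\pi$, and in this proof norms and $\mathcal E$ refer to $\lambda$. Let $h_s$ be the density of $x^{(s)}$ with respect to $\lambda$. Then $h_{s+1}=P^*h_s$, where the adjoint $P^*$ is again a scan. Since $U\le C$ on the initial support, $h_s\le C$ for all $s$.

*Confinement.* If $u$ is convex on $\mathbb R^d$ with minimum $0$, dilation about a minimizer gives $\int e^{-u/2}\le2^d\int e^{-u}$. Thus a block update from $x$ to $x'$ satisfies $E(e^{U(x')/2}\mid x)\le2^pe^{U(x)/2}$. By Markov's inequality, $U\le Ct$ throughout the first $t$ iterations, except with probability at most $e^{-t}$.

By (A3) and (6), $|x'-x|\le C\{1+U(x)+U(x')\}$. By (5) and (6), $|x-D^{1/2}\zeta|\le C(1+U)$. Hence, for a suitable $C_1$, the set $\mathcal A=\{|D^{1/2}\zeta|\le C_1t^2\}$ satisfies
$$\Pr(x^{(t)}\notin\mathcal A)\le e^{-t},\qquad\lambda(\mathcal A)\le Ct^{2p}.\tag{16}$$
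For the second bound, note that $U\ge0$, and that $U\ge c|x|-C$ on $\mathcal A\cap\{|x|\ge2C_1t^2\}$.

*Proof of (15).* We use a tilted operator, as in Lezaud (1998). Center $f$ and let $|\alpha|\le1$. The function $\psi=e^{2\alpha f}-Ee^{2\alpha f}$ is bounded by $C|\alpha|$ and is orthogonal to functions of $\zeta$. For $h=P^*g$, (12) and (2) give
$$\int\psi h^2d\lambda=\int\psi\{h^2-(\Pi h)^2\}d\lambda\le C|\alpha|\,\|h\|\,\|h-\Pi h\|\le C\alpha^2\|h\|^2+\|g\|^2-\|h\|^2.$$
As $Ee^{2\alpha f}\le1+C\alpha^2$, the operator $g\mapsto e^{\alpha f}P^*g$ has norm at most $e^{C\alpha^2}$. Applying it $t$ times to $h_0$,
$$E\Big[\exp\Big\{\alpha\sum_{s=1}^tf(\eta^{(s)})\Big\};\ x^{(t)}\in\mathcal A\Big]\le\lambda(\mathcal A)^{1/2}e^{C\alpha^2t}\|h_0\|.$$
We may assume that $\epsilon\le2$. Markov's inequality with $\alpha=\pm c\epsilon$, together with (16), gives (15).

*Proof of (14).* Put $q=1+1/\log t\in(1,2)$ and $\delta_s=\|h_s\|_q^q-\|h_{s+1}\|_q^q\ge0$. Then $\sum_s\delta_s\le C$. For $a,b\ge0$,
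$$a^q-b^q-qb^{q-1}(a-b)\ge(q-1)(a^{q/2}-b^{q/2})^2.$$
Indeed, for $b=1$ and $y=a^{q/2}$, this is the weighted arithmetic–geometric mean inequality $(2-q)y^2+2(q-1)y\ge qy^{2/q}$. Integrating, for any bounded density $h$,
$$\|h^{q/2}-(P_jh)^{q/2}\|^2\le(\|h\|_q^q-\|P_jh\|_q^q)\log t.\tag{17}$$
Also $|a-b|\le2|a^{q/2}-b^{q/2}|(a+b)^{1-q/2}$. Hölder's inequality then gives, for nonnegative $h,h'$ with $L^q$ norms at most $C$,
$$\|h-h'\|_q\le C\|h^{q/2}-h'^{q/2}\|.\tag{18}$$

Sum (17) over the $m$ updates in a deterministic scan. For random scan, sum it over $j$ with $h=h_s$ and use convexity of $\|\cdot\|_q^q$. Since $(P_jh)^{q/2}$ is fixed by $P_j$, the triangle inequality and (18) give, in both cases,
$$\mathcal E(h_s^{q/2})\le C\delta_s\log t,\qquad\|h_{s+1}-h_s\|_q^2\le C\delta_s\log t.$$
The norm $\|h_{s+1}-h_s\|_q$ is nonincreasing in $s$, because $P^*$ contracts $L^q$. Summing over $s\le t$, we obtain
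$$\delta_t\le C\|h_{t+1}-h_t\|_q\le C(t^{-1}\log t)^{1/2}.$$
Put $h^\circ=(\Pi h_t^{q/2})^{2/q}$. By (12) and (18), $\|h_t-h^\circ\|_q\le C(\log t)^{3/4}t^{-1/4}$.

By (16), $\lambda(\mathcal A)^{1-1/q}\le C$. Hölder's inequality and (16) therefore give a bound of the same form for $\|h_t-1_{\mathcal A}h^\circ\|_1$. But $1_{\mathcal A}h^\circ$ depends only on $\zeta$, so the $\eta$-marginal of $1_{\mathcal A}h^\circ\lambda$ is a multiple of $\pi_\eta$. Comparing total masses gives (14). ∎

### 3.3 The unknown variance components case

Let the levels $i\le k_0$ have independent priors $\tau_i\sim G(a_i,b_i)$, with mean $a_i/b_i$. Any remaining levels, such as fixed effects, have known variances $\sigma_i^2=b_i$. In both cases, increasing $b_i$ makes the prior for $\beta_i$ vaguer. Each unknown precision forms a further block of the sampler, and $\pi$, $\mathcal E$ and $\mathcal T$ now refer to this larger chain.

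Let $d_i$ be the least positive value of
$$\dim(\mathcal V_H+\mathcal V_i)-\dim\mathcal V_H$$
as $H$ ranges over all sets of levels, including the empty set.

**Theorem 3.** *Assume (A1) and (A2). Fix the shapes $a_i>0$ and a number $b_0>0$, and let $\mathcal T^*$ be the supremum of $\mathcal T$ over $b_1,\dots,b_k\ge b_0$.*

*(a) If $2a_i+d_i>2$ for every $i\le k_0$, then $\mathcal T^*<\infty$.*

*(b) If (A3) holds and $2a_i+d_i\le2$ for some $i\le k_0$ with $p_i\ge2$, then $\mathcal T^*=\infty$.*

In particular, shapes above 1/2 suffice for every design, and this threshold cannot be lowered. Under (a), the bound (3) holds uniformly in the $b_i$. Stationary random scan averages of any square integrable $f(\eta)$ then also obey a central limit theorem, by Kipnis and Varadhan (1986). Geometric ergodicity plays no part.

The proof of (a) balances two effects. A large variance component may move slowly, but it also has little influence on $\eta$. From here on, constants may depend on the shapes, on $b_0$ and on any exponent $N$ in use, but not on $b_1,\dots,b_k$.

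Let $s_i\ge b_i$ be the largest $s$ for which $\mathcal V_i\subset\sum_{l:b_l\ge s}\mathcal V_l$. Relabel so that $s_1\ge\dots\ge s_{k_0}$. For $i\le k_0$, put
$$\gamma_i=b_i\tau_i,\qquad u_i=-\log\gamma_i,\qquad\omega_i=e^{-u_i}+|u_i|,\qquad\Gamma_i=1+\sum_{l\le i}\omega_l,\qquad\Gamma=\Gamma_{k_0}.$$
The prior density of $u_i$ is proportional to $\exp(-a_iu_i-e^{-u_i})$, which is free of $b_i$. Write $\partial_i=\partial/\partial u_i$ and $\Phi=\frac12\log\det K$, with derivatives $\Phi_i$ and $\Phi_{ij}$.

By (4), $\|K^{-1}X_l\|\le C\tau_l\le C\Gamma/b_l$ at every level. Expressing $X_i$ through the $X_l$ with $b_l\ge s_i$ gives $\|K^{-1}X_i\|\le C\Gamma/s_i$. Using the first of these bounds on one side of $\partial_iK^{-1}=-\sigma_i^2K^{-1}X_iV_i^{-1}X_i^\top K^{-1}$ and the second on the other,
$$\|\partial_iK^{-1}\|\le C\Gamma/s_i.\tag{19}$$
Since $0\le\sigma_i^2K_i\le K$, we have $0\le\Phi_i\le r/2$ and $|\Phi_{ij}|\le C$. For $i\ne j$, (19) also gives
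$$|\Phi_{ij}|=\tfrac12\sigma_j^2\,|\operatorname{tr}(K_j\partial_iK^{-1})|\le C\Gamma\sigma_j^2/s_i.\tag{20}$$

Let $\rho$ be the distribution of $u$ with density proportional to $e^{-\Phi}$ relative to the prior; it is the law of $u$ given $\eta=0$. Write $E_i$ and $\operatorname{cov}_i$ for moments under $\rho$ given $u_1,\dots,u_i$. Let $K_{(i)}$ be $K$ with $\sigma_l^2$ replaced by $b_l$ for $l>i$.

**Lemma 4.** *Relative to the prior, the conditional density of $(u_{i+1},\dots,u_{k_0})$ under $\rho$ is*
$$\varrho_i=Z_i^{-1}(\det K_{(i)}/\det K)^{1/2},\qquad c\le Z_i\le C,$$
*and $E_i\Gamma^N\le C\Gamma_i^N$ for every $N\ge0$. If $j\le k_0$, and either $i=0$ or $s_j<s_i$, then*
$$\varrho_i\le C\Big(1+\sum_{i<l\le k_0}\gamma_l\Big)^{r/2}(1+\sigma_j^2/s_j)^{-d_j/2}.\tag{21}$$
*If in addition $2a_j+d_j>2$, then $E_i(\Gamma^N\sigma_j^2)\le C\Gamma_i^Ns_j$.*

*Proof.* When $\gamma_l\ge1$ for $i<l\le k_0$, we have $K\le K_{(i)}$. This gives $Z_i\ge c$. With $\bar\gamma=1+\sum_{i<l\le k_0}\gamma_l$, we have $\bar\gamma K\ge K_{(i)}$. This gives $Z_i\le C$ and $\varrho_i\le C\bar\gamma^{r/2}$. The first moment bound follows, since each $\omega_l$ has all prior moments.

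For (21), let $H=\{l:s_l>s_j\}$, which contains $1,\dots,i$. The space $\mathcal V_H$ lies in $\sum_{l:b_l>s_j}\mathcal V_l$, so it does not contain $\mathcal V_j$. The projection of $X_j$ orthogonal to $\mathcal V_H$ therefore has rank at least $d_j$. In $K_{(i)}$, each level outside $H$ has variance $b_l\le s_l\le s_j$. Applying (13) to $K_{(i)}$,
$$\det(I+\sigma_j^2K_{(i)}^{-1}K_j)\ge c(1+\sigma_j^2/s_j)^{d_j}.$$
Since $2\bar\gamma K\ge K_{(i)}+\sigma_j^2K_j$, this proves (21). Finally,
$$\sigma_j^2(1+\sigma_j^2/s_j)^{-d_j/2}\le s_j(1+1/\gamma_j)^{(1-d_j/2)_+}.$$
The exponent is strictly less than $a_j$, so the last factor remains integrable under the prior after multiplication by any power of the $\omega_l$. ∎

The next lemma shows that a function's weak dependence on the large variance components survives the correlations under $\rho$.

**Lemma 5.** *Assume the condition of Theorem 3(a), and let $e\in\{0,1\}$. There are $C$ and $N$ with the following property. If $h(u)$ and $G(u)$ are bounded with bounded continuous derivatives, and $|\partial_jh|\le\Gamma s_j^{-e}$ for all $j$, then for $0\le i\le k_0$,*
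$$|\operatorname{cov}_i(h,G)|\le C\sum_{i<j\le k_0}s_j^{-e}E_i(\Gamma^N|\partial_jG|).\tag{22}$$

*Proof.* We begin in one dimension. Given $u_1,\dots,u_{i-1}$, the density $\nu$ of $u_i$ has logarithmic derivative $e^{-u_i}-a_i-E_i\Phi_i$, where $0\le E_i\Phi_i\le r/2$. Put $\omega(y)=e^{-y}+|y|$ and $\psi=\omega^{N+1}\nu$. For some constant $y_0$, $(\log\psi)'$ is at most $-a_i/2$ on $[y_0,\infty)$, at least $1$ on $(-\infty,-y_0]$, and bounded in between. Hence
$$\int_y^\infty\psi\le C\psi(y)\ \ (y\ge0),\qquad\int_{-\infty}^y\psi\le C\psi(y)\ \ (y\le0),\qquad\int\psi\le C.$$
If $|h'|\le\omega^N$, then $|h-h(0)|\le\omega^{N+1}$, and so $|h-E_\nu h|\le C\omega^{N+1}$. Now
$$\operatorname{cov}_\nu(h,G)=\int G'(y)\Big\{\int_y^\infty(h-E_\nu h)\,\nu\Big\}dy,$$
and the inner integral is minus the corresponding integral over $(-\infty,y)$. Therefore
$$|\operatorname{cov}_\nu(h,G)|\le CE_\nu(\omega^{N+1}|G'|).\tag{23}$$

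We prove (22) by downward induction on $i$, for both values of $e$ together. It is trivial for $i=k_0$. Assume it for some $i\ge1$. Differentiation under the integral gives
$$\partial_iE_iG=E_i\partial_iG-\operatorname{cov}_i(\Phi_i,G).$$
The case $e=0$, applied to a constant multiple of $\Phi_i$, shows that
$$|\partial_iE_iG|\le C\sum_{j\ge i}E_i(\Gamma^N|\partial_jG|).$$
The same identity for $h$, with (22) applied to the pair $(h,\Phi_i)$, gives
$$|\partial_iE_ih|\le C\Gamma_is_i^{-e}+C\sum_{j>i}s_j^{-e}E_i(\Gamma^N|\Phi_{ij}|)\le C\Gamma_i^{N+1}s_i^{-e}.$$
In the last step we used Lemma 4, together with $|\Phi_{ij}|\le C$ when $e=0$ or $s_j=s_i$, and with (20) otherwise.

Since $\Gamma_i\le2\Gamma_{i-1}\omega_i$, (23) now yields
$$|\operatorname{cov}_{i-1}(E_ih,E_iG)|\le Cs_i^{-e}\sum_{j\ge i}E_{i-1}(\Gamma^{3N+3}|\partial_jG|).$$
Add the bound on $E_{i-1}\operatorname{cov}_i(h,G)$ given by (22), and use $s_i\ge s_j$ for $j\ge i$. This proves (22) for $i-1$, with a larger $N$. ∎

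Let $\mathcal E_u$ denote the form $\mathcal E$ of Subsection 3.1, with the variances fixed at the values given by $u$.

**Lemma 6.** *For bounded $\bar g(\beta)$, the function $G(u)=E(\bar g\mid u)$ has bounded continuous derivatives, and $(\partial_jG)^2\le C\Gamma\sigma_j^2\,\mathcal E_u(\bar g)$.*

*Proof.* Work conditionally on $u$. Let $J$ be the coordinate projection onto level $j$, and put $\psi=\frac12\beta^\top\Sigma^{-1}J\beta$. Then $\partial_jG=\operatorname{cov}(\bar g,\psi)$. We have $0\le2\psi\le|z|^2+\zeta^\top\Sigma^{-1}\zeta$, and the last term is chi-squared on $p-r$ degrees of freedom. So $E\psi^2\le C$, which gives the first claim. By (12),
$$\operatorname{cov}(\bar g,\psi-\Pi\psi)^2\le C\mathcal E_u(\bar g).$$

To handle $\Pi\psi$, put $\xi=\zeta+2B\,E\eta$ and $v=\frac12(I-BX)J\xi\in\ker X$. Since $\zeta^\top\Sigma^{-1}B=0$, the function $\Pi\psi$ differs from $\zeta^\top\Sigma^{-1}v$ by a constant. As $v$ is affine in $\zeta$, Gaussian integration by parts along $\ker X$ gives
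$$\operatorname{cov}(h,\Pi\psi)=E(v\cdot\nabla_\beta h),\qquad h\in C_c^\infty.$$
By (4), $|v|^2\le C\sigma_j^2\,\xi^\top\Sigma^{-1}\xi$. Also $E(\xi^\top\Sigma^{-1}\xi)\le C$ and $\|D\|\le C\Gamma$. So Lemma 3 applies to $\Pi\psi-E\psi$ with $S=E(v^\top Dv)\le C\Gamma\sigma_j^2$. Since $\Gamma\sigma_j^2\ge b_0$, the result follows. ∎

*Proof of Theorem 3(a).* Let $f(\eta)$ be centered. By density, it suffices to prove (1) for bounded $g$. Put $\bar g=E(g\mid\beta)$ and $G=E(\bar g\mid u)$. The precisions are independent given $\beta$, so $\|g-\bar g\|^2\le\mathcal E(g)$ by the Efron–Stein inequality. Therefore $E\,\mathcal E_u(\bar g)\le C\mathcal E(g)$. Now
$$E(fg)=E\{\operatorname{cov}(f,\bar g\mid u)\}+E(fG).$$
By Theorem 1, the first term is at most $C\|f\|\mathcal E(g)^{1/2}$ in absolute value.

For the second term, let $L$ be the limit of $K^{-1}$ as the unknown precisions decrease to zero. By (4), $0\le\partial K^{-1}/\partial\tau_i\le CI$. Hence $0\le K^{-1}-L\le C(\sum_i\gamma_i)I$, while $0\le L\le K_{(0)}^{-1}\le CI$. The posterior of $(\eta,u)$ is
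$$Z^{-1}\ell(\eta)\,w_\eta(u)\,d\eta\,\rho(du),\qquad\ell=e^{-F-\eta^\top L\eta/2},\quad w_\eta=e^{-\eta^\top(K^{-1}-L)\eta/2}.\tag{24}$$

We need two lower bounds. First, integrating over $|\eta|\le\Gamma^{-1/2}$ shows that $c\Gamma^{-r/2}\le\int\ell w_\eta\,d\eta\le C$. So $c\le Z\le C$, and the posterior of $u$ has density at least $c\Gamma^{-r/2}$ relative to $\rho$.

Second, let $\delta=(1+|\eta|^2)^{-1}$, and consider the event that all $\gamma_i$ lie in $[\delta/2,\delta]$. Its prior probability is at least $c\delta^{\sum a_i}$, and on it $w_\eta\ge c$ and $\varrho_0\ge c\delta^{r/2}$. Thus $1/E_0w_\eta$ is bounded by a fixed polynomial in $|\eta|$. Since $\ell\le Ce^{-c|\eta|}$,
$$\int|f|\,|\eta|^2\ell\,d\eta\le\Big(\int f^2\ell\,E_0w_\eta\,d\eta\Big)^{1/2}\Big(\int\frac{|\eta|^4\ell}{E_0w_\eta}\,d\eta\Big)^{1/2}\le C\|f\|.$$

As $f$ is centered, (24) gives
$$E(fG)=E\{f(G-E_0G)\}=Z^{-1}\int f\ell\operatorname{cov}_0(w_\eta,G)\,d\eta.$$
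For fixed $\eta$, the derivatives of $w_\eta$ are bounded, because $|\partial_jw_\eta|\le\eta^\top K^{-1}\eta\,w_\eta$. By (19), they also satisfy $|\partial_jw_\eta|\le C|\eta|^2\Gamma/s_j$. Lemma 5 therefore yields
$$|E(fG)|\le C\|f\|\sum_js_j^{-1}E_0(\Gamma^N|\partial_jG|).$$
By Lemma 6, the Cauchy–Schwarz inequality and Lemma 4,
$$E_0(\Gamma^N|\partial_jG|)\le C\{E_0(\Gamma^{2N+1+r/2}\sigma_j^2)\}^{1/2}\{E_0(\Gamma^{-r/2}\mathcal E_u(\bar g))\}^{1/2}\le C\{s_j\mathcal E(g)\}^{1/2}.$$
Since $s_j\ge b_0$, this proves (a). ∎

*Proof of Theorem 3(b).* Here $d_i=1$ and $a_i\le1/2$. Choose a set $H$ whose rank is raised by exactly one by level $i$. For large $R$, set $b_l=R^2$ on $H$ and $b_l=b_0$ elsewhere, so that $s_i=b_0$. We test (1) with
$$g=\min(|\beta_i|,R)^2,\qquad\text{and put}\qquad I_R=\int_1^Ry^{-2a_i}dy,$$
which tends to infinity with $R$. Neither (21), nor (24), nor the bounds on $Z$ used the condition in (a).

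*Upper bounds.* On $[1,\infty)$, the prior density of $\sigma_i$ is of exact order $y^{-2a_i-1}$. So (21) gives $E_0\min(\sigma_i,R)^2\le CI_R$. By (4), $E(g\mid\eta,u)\le C\{\min(\sigma_i,R)^2+|\eta|^2\}$. Hence (24) gives $E\{g(1+|\eta|^2)\}\le CI_R$ and $E|\eta|^4\le C$.

Updates of the precisions do not change $g$. A stationary update of a block of effects gives an exchangeable pair with $|\beta-\beta'|\le C(|\eta|+|\eta'|)$, by (A3). By symmetry we may restrict to $|\eta'|\le|\eta|$, where $|g-g'|\le C(g^{1/2}|\eta|+|\eta|^2)$. Thus
$$Eg+\mathcal E(g)\le CI_R.\tag{25}$$

*Lower bound.* Fix $\eta^*\in\mathcal V_i\setminus\mathcal V_H$. For $y\ge1$, let $O_y$ be the unit ball in $\mathcal V$ about $y\eta^*$, and put $m_y=\int_{O_y}e^{-F}$. Consider the event that $y\le\sigma_i\le R$ and that every other $\gamma_l$ lies in $[1/2,1]$. On this event three bounds hold, with constants free of $y$ and $R$.

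1. For $\eta\in O_y$ we have $\eta^\top K^{-1}\eta\le C$, since $\|K^{-1}\|\le C$ and $\eta^{*\top}K^{-1}\eta^*\le C/\sigma_i^2$.

2. We have $\varrho_0\ge c/\sigma_i$. Indeed, $K\le2(K_{(0)}+\sigma_i^2K_i)$. The quadratic form $X_i^\top K_{(0)}^{-1}X_i$ is at most $C$, and it is at most $C/R^2$ on the hyperplane $\{v:X_iv\in\mathcal V_H\}$. So $\det(I+\sigma_i^2K_{(0)}^{-1}K_i)\le C\sigma_i^2$.

3. We have $E(g\mid\eta,u)\ge c\sigma_i^2$. Indeed, as $p_i\ge2$, there is a fixed $v\in\ker X$ supported on $H\cup\{i\}$ with $v_i\ne0$. Given $u$ and the line through $\beta$ in direction $v$, the coordinate along that line is normal with variance $(v^\top\Sigma^{-1}v)^{-1}\ge c\sigma_i^2$.

By (24), it follows that $E(g;\,\eta\in O_y)\ge cm_y(I_R-I_y)$.

On the other hand, the law of $\max_{l\notin H}\sigma_l^2$ under $\rho$ is tight uniformly in $R$, by Lemma 4. So (13) and (24) give $\Pr(\eta\in O_y)\le m_y\epsilon_y$, where $\epsilon_y$ is free of $R$ and tends to zero as $y\to\infty$. Fix $y$ large. Then, by (25),
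$$\operatorname{cov}\{1_{O_y}(\eta),g\}\ge m_y\{c(I_R-I_y)-C\epsilon_yI_R\}\ge c'I_R$$
for some $c'>0$ and all large $R$. Using (25) again, $\mathcal T\ge c'^2I_R/C\to\infty$. ∎

**Remark 2.** Theorem 3 leaves open the case in which the inequality fails only at levels with a single coefficient. It concerns the stationary chain, and it makes no claim of uniformity as shapes or rates tend to zero.

## 4 Findings with Normal Data

Consider a complete factorial layout, crossed or nested, with unit error variance and $n_l\ge1$ observations in cell $l$. Include any $k$ terms (intercept, main effects or interactions), each with independent and identically distributed effects and each updated as one block. Indexing $\eta$ by cells gives $F_l''=n_l$.

Each $K_i$ is a Kronecker product of identity matrices and matrices of ones. So the $K_i$ commute, $v^\top K_iK_jv\ge0$ for all $v$, and $\chi=1$. For known variance components, Theorem 1(b) gives
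$$\mathcal T\le1+\frac{\max_ln_l}{\min_ln_l}.$$
This bound depends neither on the variance components nor on the numbers of factor levels.

Next take the one-way model $Y_{ij}=\mu+\alpha_i+\epsilon_{ij}$ of GCT, with $I\ge2$ groups, single-site updates and unknown $\tau_\alpha$. Let $\sigma_\mu^2$ be known, or let $\tau_\mu$ have shape above 1/2. Here $d_\alpha=I-1$. By Theorem 3, $\mathcal T^*$ is finite for every shape $a_\alpha>0$ when $I\ge3$. When $I=2$, it is finite exactly when $a_\alpha>1/2$. This covers the first three prior specifications in Section 4 of GCT. Their fourth gives $\tau_\mu$ the shape .001 and falls under Remark 2.

## 5 A Poisson Spatial Example

For counts $Y_l$ with means $e_l\exp(\eta_l)$ we have $F_l''=F_l'+Y_l$, so (A1) holds. Take $\eta_l=\mu+\theta_l+\phi_l$ on a connected map of $n\ge3$ regions. The $\theta_l$ are independent heterogeneity effects. The clustering effects $\phi_l$ have a conditionally autoregressive prior and sum to zero, and we update their coordinates in a fixed basis of that subspace.

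If all counts are positive, then (A2) holds and all three theorems apply to the single-site sampler. We have $d_\phi=n-1$. We also have $d_\theta=1$, since heterogeneity adds one dimension to clustering. Treating $\mu$ as in Section 4, $\mathcal T^*$ is finite if and only if the heterogeneity precision has shape above 1/2, whatever the shape for clustering.

If some but not all counts are zero, (A2) fails. Remark 1 with $H=\{\mu\}$ still gives Theorems 1(a) and 2, uniformly over the intercept variance and over bounded values of the other two variances.

## 6 A Binary Response Example

For the logit and probit links, $F_l''$ is bounded, so (A1) holds. Condition (A2) says that the data are not separated: no nonzero $\eta\in\mathcal V$ has $(2Y_l-1)\eta_l\ge0$ for all $l$. For such data the three theorems apply to the single-site sampler, with any number of nested or crossed levels. If separation is caused only by some levels, such as effects for small clusters, Remark 1 gives Theorems 1(a) and 2 as long as the variances at those levels are bounded.

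Some such restriction is needed. Under the logit link, observe one success and one failure with predictor $\beta_1+\beta_2$, and one success with predictor $\beta_1$. Update the two coefficients separately, and let their common prior variance $\sigma^2$ grow. The posterior variance of $\beta_1+\beta_2$ stays bounded, and hence so does $\mathcal E(\beta_1)$. But $\beta_1/\sigma$ tends in law to a half-normal variable. Since $\beta_1$ is estimable, taking $f=g=\beta_1$ in (1) gives $\mathcal T\ge c\sigma^2$ for large $\sigma$.
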